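\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,enumerate,cite}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Control of Unknown Coercive Pure Feedback Systems from State Magnitudes Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether an unknown pure feedback system can be controlled when no sign is measured. Each of the $n$ equations is coercive in the next state, with an unknown direction. The nonlinearities are locally Lipschitz with arbitrary growth, and bounded measurable disturbances may act in every equation. We construct one switching controller that reads only the exact magnitudes of the $n$ states. For every such system and every initial state, it keeps the state and the input bounded and holds the output within a prescribed transient bound. When the first reading is the value of a barrier Lyapunov function, it enforces a state-dependent constraint on the tracking error. The $n$ readings must be kept separate. If one is dropped, or two are replaced by the sum of their squares, then every deterministic causal controller fails on some strict feedback system with unit gains. For $n\ge2$, the same holds for any single smooth proper function of the state. However, one unknown, noisy, proper reading does suffice for boundedness if the growth of plant and sensor is dominated by some member of a given countable list.
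\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{arrier} Lyapunov functions (BLFs) are a standard tool for keeping a nonlinear system within its constraints. In \cite{tee}, Tee et al.\ used them for output constraints. In \cite{mv}, Mishra and Verma proposed a BLF design for unknown pure feedback systems with pure state constraints, that is, bounds that depend on both time and state.

The design in \cite{mv} has two unusual features. First, each error $z_i$ enters the control and update laws only through $z_i^2$, although signed states are still used to form the errors and to drive the estimators. Second, the analysis is decoupled: the barrier values $L_1,\dots,L_n$ are treated one at a time and are never added. This suggests two questions. Can such values be the \emph{only} measurements, with no virtual control built into them? If so, must they be measured separately, or is their sum enough?

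Model-free designs for triangular systems use signed measurements. In \cite{br}, Bechlioulis and Rovithakis obtained prescribed performance for unknown pure feedback systems from the full state. In \cite{zy}, Zhang and Yang allowed unknown control directions in strict feedback systems, again with the full state. The funnel controller of \cite{bir} and the model-free barrier design of \cite{lanza} read the signed output error and its derivatives.

Unsigned measurements have been studied in other settings. In \cite{coron}, Coron treated $\dot x=u$, $y=x^2$ by time-varying feedback. In \cite{bgss}, Brivadis et al.\ stabilized known linear systems with skew-symmetric drift from the norm of the state. The closest work on unknown plants is \cite{sk}, where Scheinker and Krsti\'c obtained semiglobal practical stability from the value of one function. There the plant is affine in the control, and the function must be a control Lyapunov function for it. Recent dither designs cover strict feedback systems with known drift \cite{lu} and unknown systems of relative degree one \cite{wtp}. To our knowledge, neither question above has been considered for unknown pure feedback systems.

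We answer both questions for systems in which every equation is coercive in the next state. The contributions, compared with earlier work in Table~\ref{tab}, are as follows.
\begin{enumerate}
\item One controller, reading only $n$ exact magnitudes, works globally for all such systems of order $n$. It needs no growth bound and no control direction (Theorem~1).
\item No deterministic controller does this if one magnitude is dropped or two are merged, even when all other states are measured with their signs. For $n\ge2$, no single smooth proper function of the state suffices either (Theorem~2).
\item One proper reading does suffice for boundedness once a countable list of possible growth rates is given. The sensor and the order may then be unknown too (Theorem~3).
\end{enumerate}

\begin{table}[h]
\caption{Measurements and plant knowledge}
\label{tab}
\centering
\scriptsize
\begin{tabular}{lll}
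\toprule
 & Measured & Plant\\
\midrule
\cite{br} & full state & unknown pure feedback, known directions\\
\cite{zy} & full state & unknown strict feedback\\
\cite{bgss} & norm & known, linear\\
\cite{sk} & control Lyapunov value & unknown, affine in the control\\
Thm.~1 & $n$ magnitudes & unknown coercive pure feedback\\
Thm.~3 & one proper function & the same, with listed growth\\
\bottomrule
\end{tabular}
\end{table}

The main difficulty is that a disturbance can change the sign of a state unnoticed whenever that state passes through zero. Our first controller therefore does not estimate signs. It imposes them, by shrinking a magnitude, pushing the state out on a chosen side, and then keeping it away from zero.

Several ingredients are borrowed. Searching over control directions goes back to Nussbaum \cite{nus}, gains that diverge at a boundary to funnel control \cite{irs}, and switching for transient performance to Miller and Davison \cite{md}. The enumeration of hypotheses follows \cite{mar,fb}. Defining a nonlinearity along the trajectory it is to destabilize is in the spirit of Xie and Guo \cite{xg}. Obstructions caused by an unmeasured state are known from Mazenc et al.\ \cite{mpd}.

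Section II states the problem. Section III designs the controllers, and Section IV proves the theorems. Section V gives an example and the limitations, and Section VI concludes. The following notation is used.
\begin{itemize}
\item $\mathbb N_n=\{1,\dots,n\}$ and $\bar x_i=(x_1,\dots,x_i)$. Conditions on $\bar x_0$ are void.
\item $\|\cdot\|$ is the maximum norm. Relations between derivatives hold almost everywhere.
\end{itemize}

\section{System description and problem statement}
Consider the pure feedback system
\begin{equation}\label{sys}
\dot\xi_i=F_i(\bar\xi_{i+1},t),\quad i\in\mathbb N_n,\qquad \xi_{n+1}=u,
\end{equation}
with output $\xi_1$. The dependence on $t$ includes the disturbances.

\textit{Assumption 1:} $F_i$ is measurable in $t$. On bounded sets of $\bar\xi_{i+1}$ it is bounded and Lipschitz, uniformly in $t$.

\textit{Assumption 2 (coercivity):} There is an unknown $s_i\in\{\pm1\}$ such that $s_i\sgn(\xi_{i+1})F_i\to+\infty$ as $|\xi_{i+1}|\to\infty$, uniformly in $t$ and for $\bar\xi_i$ in bounded sets.

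Let $\mathcal P_n$ be the class of these plants. Every plant in $\mathcal P_n$ has an \emph{envelope}. This is a nondecreasing function $\Gamma(R)\ge\max\{1,R\}$ such that, for all $i$,
\begin{align}
\|\bar\xi_{i+1}\|\le R\ &\Rightarrow\ |F_i|\le\Gamma(R),\label{up}\\
\|\bar\xi_i\|\le R,\ |\xi_{i+1}|\ge\Gamma(R)\ &\Rightarrow\ s_i\sgn(\xi_{i+1})F_i\ge R.\label{low}
\end{align}
Put $\sigma_{n+1}=1$ and $\sigma_i=s_i\sigma_{i+1}$. For $c=\pm1$, (\ref{low}) gives
\begin{equation}\label{push}
\|\bar\xi_i\|\le R,\ \ c\sigma_{i+1}\xi_{i+1}\ge\Gamma(R)\ \Rightarrow\ c\sigma_i\dot\xi_i\ge R.
\end{equation}
We write $m_i=|\xi_i|$ and $L_i=\xi_i^2/2$. Reading $L_i$ is the same as reading $m_i$.

The plant of \cite{mv} is
\begin{equation}\label{mv}
\dot x_i=f_i(\bar x_i,x_{i+1})+\beta_ix_{i+1}+d_i(\bar x_i,t),
\end{equation}
with $x_{n+1}=u$. Suppose that it satisfies Assumptions 1 and 2. One may take $\xi=x$. One may also build in a constraint $|z|<\psi(x_1,t)$ on the tracking error $z=x_1-y_d$, as follows.

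\textit{Assumption 3 (for this constraint only):} $y_d$ is bounded and Lipschitz. The function $\psi$ is $C^2$ and bounded together with its first and second derivatives, $\inf\psi>0$, and $\sup|\partial\psi/\partial x_1|<1$.

Set $\xi_i=x_i$ for $i\ge2$, and
\begin{equation}\label{blf}
L_1=\frac12\log\frac{\psi^2}{\psi^2-z^2},\qquad \xi_1=\sgn(z)\sqrt{2L_1}.
\end{equation}
With $w=z/\psi$, the map $w\mapsto\xi_1$ is an increasing diffeomorphism of $(-1,1)$ onto $\mathbb R$. By the contraction principle, $x_1=y_d+w\psi(x_1,t)$ determines $x_1$ as a bounded Lipschitz function of $(w,t)$. Moreover,
\[
\psi\dot w=\Bigl(1-w\frac{\partial\psi}{\partial x_1}\Bigr)\dot x_1-\dot y_d-w\frac{\partial\psi}{\partial t}.
\]
Hence the transformed plant belongs to $\mathcal P_n$, and a bound on $\xi_1$ enforces the constraint.

\textit{Definition 1:} Given a sensor $h$, the \emph{reading} of a locally Lipschitz path $\xi(\cdot)$ is $\mu(t)=h(\xi(t),t)$. A \emph{controller} assigns to each reading a measurable, locally bounded input on an interval $[0,T_\mu)$, where $0<T_\mu\le\infty$. It is causal: if $\mu=\mu'$ on $[0,t]$ and $t<T_\mu$, then $t<T_{\mu'}$ and the two inputs agree on $[0,t]$. The controller \emph{succeeds} for a plant and an initial state if every closed-loop solution extends to one on $[0,\infty)$ with $\xi$ and $u$ bounded.

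This definition allows unlimited memory, switching, and gains that diverge in finite time.

\textit{Problem Statement:} Determine from which measurements of $L_1,\dots,L_n$ a single controller can succeed for all plants in $\mathcal P_n$ and all initial states.

\textit{Remark 1:} Bounded constraints on both $x_1$ and $x_2$ cannot be enforced for all plants, whatever is measured. Indeed, if $\dot x_1=x_2+d$ and $|x_2|<\Psi_2$, with a constant $d>\sup\Psi_2$, then $x_1$ is unbounded. Full-state constraints as in \cite{mv} therefore need a feasibility hypothesis, and Theorem~3 provides a sufficient one. No result of \cite{mv} is used below. \hfill$\square$

\section{Controller design}
Subsections A--C construct the controller that reads $m_1,\dots,m_n$. The envelope appears only in their analysis. Subsection D constructs the controller for a single reading.

\subsection{Servos}
Let $2\le i\le n+1$. A \emph{call} to level $i$ starts at a time $t_0$ and specifies a sign $c$ and an integer $k\ge5$. The caller also supplies, in real time, a demand $\rho(t)\ge k$ and a clock $\theta(t)$. Both are locally Lipschitz, with $\theta(t_0)=0$ and $\dot\theta\ge1$. A new call to level $i$ cancels the running calls to all levels $\ge i$. If events at two levels coincide, the lower level acts.

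For a number $B$ and a nondecreasing function $\Lambda$, the call is \emph{$(B,\Lambda)$-regular} as long as
\begin{equation}\label{reg}
\|\bar\xi_{i-1}\|\le B,\qquad \rho\le\Lambda(0),\qquad |\dot\rho|+\dot\theta\le\Lambda(m_i).
\end{equation}

\textit{Definition 2:} A \emph{servo} of level $i$ is a plant-independent rule that generates $u$ from the call and from $m_i,\dots,m_n$. For every plant in $\mathcal P_n$, it must have the following properties as long as the call is $(B,\Lambda)$-regular.
\begin{enumerate}[(S1)]
\item It issues a \emph{report} before $\theta$ reaches $1$. From the report on, $|m_i-\rho|<1$.
\item There is $k_i(B)$, depending only on the plant and $B$, such that $k\ge k_i(B)$ implies $\sgn\xi_i=c\sigma_i$ from the report on.
\item The solution can be continued, with finitely many switchings on bounded intervals. The pair $(\xi,u)$ obeys a bound depending only on the plant, $B$, $\Lambda$ and a bound on $\|\xi(t_0)\|$. From the report on, it obeys a bound independent of $\xi(t_0)$.
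\end{enumerate}
Thus the magnitude is always delivered on time, and the sign is reliable once $k$ is large. It is essential that $k_i(B)$ depends neither on $\Lambda$ nor on the initial state.

Between switchings, the variables introduced below satisfy differential equations that are locally Lipschitz in those variables and in $|\dot m_l|=|F_l|$. The input is a locally Lipschitz function of these variables. The closed loop therefore has a unique local Carath\'eodory solution.

\subsection{Following a magnitude}
Let $i\in\mathbb N_n$, and suppose that a servo of level $i+1$ is available. Let $r(t)\ge0$ be a reference. Let $I(t)$ be the interval $[-r,r]$ or, if $r\ge4$ throughout, one of the moving points $r$ and $-r$. Assume $\xi_i(t_0)\in I(t_0)$, and put $e=\dist(\xi_i,I)$. While $e<1$, it equals $\max\{m_i-r,0\}$ or $|m_i-r|$, respectively, so it is measured.

The \emph{follower} performs consecutive \emph{runs}, beginning with $c=1$ and $q=5$. A run calls level $i+1$ with sign $c$ and
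\begin{equation}\label{run}
k=q,\qquad \rho\equiv q,\qquad \dot\theta=2^q\bigl(1+|\dot m_i|+|\dot r|\bigr).
\end{equation}
A run can end in two ways.
\begin{itemize}
\item It ends \emph{normally} if $e$ has vanished during the run and afterwards reaches $1/2$.
\item It \emph{fails} if $e$ has not vanished during the run and rises by $2^{-q}$ above its value at the start of the run.
\end{itemize}
After every run, $c$ is reversed. After a failure, $q$ is also increased by one.

The first run cannot fail, and every later run starts with $e\ge1/2$. By construction, as long as the solution exists,
\begin{equation}\label{e}
e\le\tfrac12+\textstyle\sum_{q\ge5}2^{-q}<1.
\end{equation}

\textit{Lemma 1:} As long as $\|\bar\xi_{i-1}\|$, $r$ and $|\dot r|$ are at most $R-1$, the solution can be continued, with finitely many switchings on bounded intervals. Moreover, $(\xi,u)$ obeys a bound depending only on the plant, $R$ and a bound on $\|\xi(t_0)\|$.

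\textit{Proof.} By (\ref{e}), $\|\bar\xi_i\|\le R$. By (\ref{up}), the call (\ref{run}) is $(R,\Lambda_q)$-regular with
\[
\Lambda_q(s)=2^q\bigl(1+R+\Gamma(R+s)\bigr).
\]
By (S1), $e$ varies by less than $2^{-q}$ up to the report. A run can therefore end only after its report.

Let $q_*=\lceil\max\{5,k_{i+1}(R),\Gamma(R)+1\}\rceil$, and consider a run with $q\ge q_*$. After its report, (S1), (S2) and (\ref{push}) give
\[
c\sigma_i\dot\xi_i\ge R\ge|\dot r|+1.
\]
So $\dot e\le-1$ whenever $\xi_i$ is behind $I$ with respect to the direction $c\sigma_i$. A run ends when $e$ reaches a level $\ge1/2$ from below. Hence this run can end only with $\xi_i$ ahead of $I$.

The next run has the opposite direction, so it starts with $\xi_i$ behind $I$. In that run, $e$ varies by less than the failure tolerance up to the report, and then decreases to zero. That run cannot fail. The same argument applies to all later runs, so $q\le q_*+1$ always.

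All calls are thus $(R,\Lambda_{q_*+1})$-regular. By (S3), the first run is bounded in terms of $\xi(t_0)$. Every completed run ends after its report, and hence in a fixed bounded set. Therefore all later runs obey a common bound. It follows that $e$ is Lipschitz. Since $e$ varies by at least $2^{-q_*-1}$ in each completed run, the runs cannot accumulate. \hfill$\blacksquare$

\subsection{Recursive construction of the servos}
\noindent\textbf{Step $n+1$:} Set $u=c\rho$ and report at once. Properties (S1)--(S3) are immediate.

\noindent\textbf{Step $i$} $(n\ge i\ge2)$\textbf{:} Given the servo of level $i+1$, a call to level $i$ is served in three phases.

\textit{Phase 1 (shrink).} Until $\theta=1/4$, use the follower with
\[
I=[-r,r],\qquad r=(1-4\theta)\,m_i(t_0).
\]

\textit{Phase 2 (select the side).} Call level $i+1$ with the same $c$ and $k$, and with clock and demand
\begin{equation}\label{sub}
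\dot\theta'=8\dot\theta+|\dot m_i|,\qquad \rho'=k+1/\gamma .
\end{equation}
Here $\gamma=1$ until level $i+1$ reports, at a time $t_1$. Afterwards,
\begin{equation}\label{gam}
\gamma(t)=2+\int_{t_1}^t|\dot m_i|\,d\tau-\frac1{1-8(\theta(t)-\theta(t_1))}.
\end{equation}
The phase ends at the first time $t_2$ at which $m_i=4$.

\textit{Phase 3 (expand and hold).} Use the follower with $I=\{r\sgn\xi_i(t_2)\}$, where
\[
r=4+(\rho-4)\min\{1,\,4(\theta-\theta(t_2))\}.
\]
This needs only $e=|m_i-r|$, and not $\sgn\xi_i(t_2)$. Report when $\theta=\theta(t_2)+1/4$, and keep following.

\textit{Lemma 2:} This rule is a servo of level $i$.

\textit{Proof.} Let the call be $(B,\Lambda)$-regular.

In Phase 1, (\ref{e}) gives $m_i<m_i(t_0)+1$. Hence
\[
|\dot r|\le4m_i(t_0)\Lambda(m_i(t_0)+1),
\]
and Lemma~1 applies. The phase ends with $m_i<1$.

In Phase 2, $\|\bar\xi_i\|\le R:=\max\{B,4\}$. The call (\ref{sub}) is regular, for some $\Lambda'$, on every compact interval on which $\gamma$ is defined and positive. By (S1), it reports while $\theta'<1$. So $\theta(t_1)<3/8$ and $m_i(t_1)<2$. After $t_1$, as long as $\gamma>0$,
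\begin{equation}\label{big}
m_{i+1}>k-1+1/\gamma .
\end{equation}

We next bound $\gamma$ from below, without assuming that the sign of $\xi_{i+1}$ is the requested one. By (\ref{big}), the sign $\varsigma=s_i\sgn\xi_{i+1}$ is constant. Use (\ref{low}) when $m_{i+1}\ge\Gamma(R)$, and (\ref{up}) otherwise. This gives
\[
\varsigma\dot\xi_i\ge-C,\qquad C=\Gamma(\Gamma(R)).
\]
While $\gamma>0$, the denominator in (\ref{gam}) stays positive, so $t-t_1<1/8$. Since $|\dot\xi_i|\le\varsigma\dot\xi_i+2C$ and $m_i\le4$,
\[
\int_{t_1}^t|\dot m_i|\,d\tau\le8+C.
\]
The fraction in (\ref{gam}) is therefore less than $10+C$, and its derivative is at most $W=8\Lambda(4)(10+C)^2$.

Put $\gamma_0=1/\Gamma(R+W)$. If $\gamma\le\gamma_0$, then (\ref{big}) and (\ref{low}) give $|\dot m_i|>W$, and so $\dot\gamma>0$. Hence $\gamma\ge\gamma_0$ throughout the phase. Consequently $\rho'\le\Lambda(0)+1/\gamma_0$ and
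\[
|\dot\rho'|+\dot\theta'\le8\Lambda(4)+2\gamma_0^{-2}\bigl(\Gamma(R+m_{i+1})+W\bigr).
\]
The call (\ref{sub}) is thus $(R,\Lambda')$-regular, with $\Lambda'$ depending only on the plant, $B$ and $\Lambda$. By (S3), the solution continues as long as the phase lasts. Since the fraction in (\ref{gam}) is bounded, the phase must end, with $\theta(t_2)<1/2$. Again by (S3), $\xi(t_2)$ obeys a bound independent of $\xi(t_0)$.

In Phase 3, $r\le\Lambda(0)$ and $m_i<\Lambda(0)+1$. Then (\ref{reg}) bounds $|\dot r|$ in terms of $\Lambda$. Lemma~1 applies, with a bound independent of $\xi(t_0)$. This completes (S3). The report comes at $\theta<3/4$, and $r=\rho$ from then on. With (\ref{e}), this gives (S1).

Finally, let $k\ge k_i(B):=\max\{k_{i+1}(R),\Gamma(R)+1\}$. By (S2) at level $i+1$, (\ref{big}) and (\ref{push}), $c\sigma_i\xi_i$ increases on $[t_1,t_2]$. It starts above $-2$, so $c\sigma_i\xi_i(t_2)=4$. Since $m_i>3$ in Phase 3, the sign is kept. This proves (S2). \hfill$\blacksquare$

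\subsection{A sampled-data design for a single reading}
Now let the reading be one scalar $\mu=h(\xi,t)\ge0$, where $h$ is continuous and
\begin{equation}\label{sens}
\|\xi\|\le\Sigma(\mu),\qquad \mu\le\Sigma(\|\xi\|)
\end{equation}
for some nondecreasing $\Sigma(s)\ge s$. The sensor may have many local minima, and it may contain bounded noise of any size. In this subsection $n$, $\Gamma$ and $\Sigma$ are known.

Put $G(s)=\Sigma(s+1)+1$ and $B_0=v_0=1$. For $i\in\mathbb N_n$, define successively
\begin{equation}\label{const}
\begin{split}
p_i&=G(B_{i-1}),\\
K_i&=\max\{\Sigma(\mu(0)),\,G(p_i),\,\Gamma(B_{i-1}+2v_{i-1})+2\},\\
P_i&=G(K_i),\quad B_i=G(P_i)+2,\quad H_i=\Gamma(B_i),\\
v_i&=12B_iH_i(1+H_i),\\
T_i&=(2K_i+1)/v_i,\quad \tau_i=1/(2H_i).
\end{split}
\end{equation}
Then $B_{i-1}\le K_i\le B_i-2$. Let $U=\Gamma(B_n+v_n)$. The sampling period is $1/\Gamma(U)$, and $\mu$ is sampled at the end of each period.

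The input is assembled from \emph{$i$-moves}, each with a sign $c$. The \emph{score} of a move is the least sample taken in it. An $n$-move applies $u=cU$ for one period. Given $i$-moves, the \emph{excursion} $E_i(c,T)$ has two parts.
\begin{itemize}
\item \textit{Relay.} Make $i$-moves until at least time $T$ has elapsed. The first has sign $c$. Each later one has sign $-c$ if the preceding score exceeded $P_i$, and sign $c$ otherwise.
\item \textit{Return.} Make $i$-moves of sign $-c$ until one has score at most $p_i$.
\end{itemize}
For $i\ge2$, an $(i-1)$-move of sign $c$ is $E_i(-c,T_i)$ followed by $E_i(c,\,T_i+1/v_i+\tau_i)$.

\textit{Lemma 3:} Suppose that an $i$-move of sign $c$ starts with $\|\bar\xi_i\|\le B_i-1$ and $|\xi_l|\le K_l$ for all $l>i$. Then it terminates, and the following hold.
\begin{enumerate}[(P1)]
\item The values of $\bar\xi_i$ at any two instants of the move differ by at most $1$. For $l>i$, $|\xi_l|\le B_l$ throughout and $|\xi_l|\le K_l$ at the end.
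\item The increase of $c\sigma_i\xi_i$ is at least $v_i$ times the duration. In particular, the duration is at most $1/v_i$.
\item At one of its sampling instants, $|\xi_l|\le1$ for all $l>i$.
\end{enumerate}

\textit{Proof.} For $i=n$, this follows from (\ref{up}) and (\ref{push}). Assume it for some $i$.

\textit{i) Scores.} By (\ref{sens}), (P1) and (P3), the score $\nu$ of an $i$-move satisfies $\|\bar\xi_i\|\le G(\nu)$ and $\nu\le G(\|\bar\xi_i\|)$ at every instant of the move. Suppose for now that
\begin{equation}\label{boot}
\|\bar\xi_{i-1}\|\le B_{i-1}.
\end{equation}
Then, throughout the move,
\begin{equation}\label{score}
\begin{split}
\nu>P_i\ &\Rightarrow\ |\xi_i|>K_i,\\
\nu\le P_i\ &\Rightarrow\ |\xi_i|\le B_i-2,\\
\nu\le p_i\ &\Rightarrow\ |\xi_i|\le K_i .
\end{split}
\end{equation}
Also, $\nu\le p_i$ if $\xi_i$ vanishes during the move.

\textit{ii) Excursions.} Let $E_i(c,T)$, with $T\ge T_i$, start from $|\xi_l|\le K_l$ for all $l\ge i$. Put $\omega=c\sigma_i\xi_i$. In the relay,
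\begin{equation}\label{relay}
-K_i\le\omega\le B_i-1\quad\text{at the end of every move.}
\end{equation}
This follows by induction from (\ref{score}). A move of sign $c$ starts from $\omega\le B_i-2$ and raises $\omega$ by at most $1$. A move of sign $-c$ starts from $|\omega|>K_i$, hence from $\omega>K_i$, and lowers $\omega$ by at most $1$.

All moves have sign $c$ until one ends with $\omega>K_i$. By (P2), this happens no later than the first move that ends at or after time $T_i$. From then until the end of the relay, $\omega>K_i-1$ at the ends of moves, and $\omega>K_i-2$ at all times.

The return stops at the latest with the move in which $\omega$ vanishes. It lasts at most $B_i/v_i$ and ends with $|\omega|\le K_i$. Thus every $i$-move of the excursion meets the hypothesis of the lemma, and the excursion lasts at most $T+(1+B_i)/v_i$.

\textit{iii) The $(i-1)$-move, for $i\ge2$.} Its duration is at most
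\begin{equation}\label{dur}
\tau_i+\frac{4K_i+5+2B_i}{v_i}\le\tau_i+\frac{\tau_i}{1+H_i}\le\frac32\tau_i.
\end{equation}
We now justify (\ref{boot}). During the $i$-moves, $\|\bar\xi_i\|\le B_i$, so $\bar\xi_{i-1}$ has speed at most $H_i$. It therefore varies by at most $1$ during the first $2\tau_i$ time units. Each $i$-move lasts at most $1/v_i\le\tau_i/2$, and by (\ref{dur}) none starts after time $3\tau_i/2$. Induction over the successive $i$-moves gives (\ref{boot}) throughout. Together with ii), this proves (P1).

For a time of at least $\tau_i$, we have $c\sigma_i\xi_i>K_i-2$. During that time, $c\sigma_{i-1}\dot\xi_{i-1}\ge2v_{i-1}$ by (\ref{push}). By (\ref{dur}), the increase of $c\sigma_{i-1}\xi_{i-1}$ exceeds $v_{i-1}$ times the duration by at least
\[
v_{i-1}\tau_i-(H_i+v_{i-1})\frac{\tau_i}{1+H_i}\ge0.
\]
This is (P2). Finally, $\xi_i$ has opposite signs at the ends of the two relays, so it vanishes in some $i$-move. In that move $|\xi_i|\le1$, and its property (P3) gives (P3) at level $i-1$. \hfill$\blacksquare$

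\section{Boundedness and its limits}
\textbf{Theorem 1:} Let $n\ge1$ and $\epsilon,\lambda>0$. There is a controller that reads only $L_1,\dots,L_n$ and has the following properties for every plant in $\mathcal P_n$ and every initial state.
\begin{enumerate}[i)]
\item The closed-loop solution is unique and exists on $[0,\infty)$, with finitely many switchings on bounded intervals. The state and the input are bounded.
\item $|\xi_1(t)|<|\xi_1(0)|e^{-\lambda t}+\epsilon$ for all $t\ge0$.
\item Let (\ref{mv}) satisfy Assumptions 1--3, let $L_1$ be the BLF (\ref{blf}), and let $|z|<\psi$ initially. Then $\sup_t|z|/\psi<1$. The controller needs neither $y_d$ nor $\psi$.
\end{enumerate}

\textbf{Proof i).} Replacing $\xi_1$ by $\xi_1/\epsilon$ preserves $\mathcal P_n$, so we may take $\epsilon=1$. Section III-C provides a servo of level $2$. Run the follower of level $1$ forever, with $I=[-r,r]$ and $r=m_1(0)e^{-\lambda t}$. Lemma~1 applies on $[0,\infty)$.

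\textbf{Proof ii).} This is (\ref{e}).

\textbf{Proof iii).} By (\ref{blf}), $z^2/\psi^2=1-e^{-\xi_1^2}$, and $\xi_1$ is bounded. \hfill$\blacksquare$

For the converse, fix $a\in\mathbb N_n$ and consider the strict feedback plants
\begin{equation}\label{bad}
\dot\xi_l=\begin{cases}\xi_{l+1}+d_l(t),&l<a,\\ \xi_{l+1}+\varphi(\xi_a)\,d_l(t),&l\ge a.\end{cases}
\end{equation}
Here $\varphi$ is smooth and positive, and the $d_l$ are measurable with $|d_l|\le1$. These plants belong to $\mathcal P_n$, and all their gains are known.

\textbf{Theorem 2:} Let the reading be one of the following.
\begin{enumerate}[i)]
\item All $\xi_l$ with $l\ne a$.
\item $L_a+L_b$ for some $b>a$, together with all $\xi_l$ with $l\ne a,b$.
\item $h(\xi)$, where $h:\mathbb R^n\to[0,\infty)$ is $C^\infty$ and proper, $n\ge2$ and $a=1$.
\end{enumerate}
Then every controller fails for some plant (\ref{bad}), from the initial state $\xi_a=1$, $\xi_l=0$ $(l\ne a)$.

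\textbf{Proof.} Suppose that a controller succeeds for all plants (\ref{bad}) from this state. Call a Lipschitz path on $[0,t]$ \emph{consistent} if it starts there, its reading satisfies $t<T_\mu$, and $|\dot\xi_l-\xi_{l+1}|\le1$ for $l<a$. The input that it generates is bounded. A consistent path is therefore a closed-loop solution of (\ref{bad}) for suitable $d_l$ and $\varphi\equiv\Phi$, where $\Phi$ is any sufficiently large constant.

\textit{Claim:} Let a consistent path end with $\xi_a=s\ge1$, and in case ii) also with $\xi_b=0$. Then it has a consistent extension along which $\xi_a\ge s$. The extension ends with $\xi_a^2\ge s^2+1$, and in case ii) again with $\xi_b=0$.

The claim implies the theorem. Apply it repeatedly, starting from the path on $[0,0]$. On the $j$th added piece, $\xi_a\ge\sqrt j$, and all $|\dot\xi_l-\xi_{l+1}|$ are bounded by some $C_j$. Choose a smooth positive $\varphi$ with $\varphi(s)\ge C_j$ whenever $s\ge\sqrt j$. Define the $d_l$ from (\ref{bad}) along the union of the pieces, and as zero afterwards. Then $|d_l|\le1$. The union is an unbounded closed-loop solution for this one plant, which is a contradiction.

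To prove the claim we use \emph{hidden extensions}. Let a consistent path end at time $t$. Continue it by freezing $\xi_a,\dots,\xi_n$ and solving $\dot\xi_l=\xi_{l+1}$ for $l<a$. By causality, the resulting reading has $T_\mu>t$. Pick $t'\in(t,T_\mu)$. On $[t,t']$, keep $\bar\xi_{a-1}$ as just computed, and replace the frozen coordinates by any Lipschitz motion that leaves the reading unchanged. The controller's response is the same. So the new path is consistent, provided that $a=1$ or $\xi_a$ stays within distance $1$ of $\xi_a(t)$.

\textit{Case i).} Raise $\xi_a$ by $1$ in a hidden extension.

\textit{Case ii).} Let the path end at time $t$. Regard it as a solution for $\varphi\equiv\Phi$. After $t$, set $d_a=1$ and all other $d_l=0$. The solution extends because the controller succeeds. Stop it when $|\xi_b|=1$ or at time $t+1$, whichever comes first. Until then, the coordinates $\xi_l$ with $a<l<b$ form an integrator chain driven by $\xi_b$. So $\xi_{a+1}$ obeys a bound independent of $\Phi$. If $\Phi$ was chosen large enough, then $\dot\xi_a\ge1$.

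Now use a hidden extension to turn $(\xi_a,\xi_b)$ along its circle, by the shorter arc, to the positive $\xi_a$-axis. This raises $\xi_a$ by at most $1$, and it raises $\xi_a^2$ by the last value of $\xi_b^2$. Either that value is $1$, or $\xi_a$ has already gained $1$ before the turn. In both cases the claim holds.

\textit{Case iii).} Let $\xi^*$ be the end point, $e_1$ the first unit vector, and $\mathbb H=\{\xi:\xi_1\ge s\}$. By Sard's theorem, $h$ and $h|_{\partial\mathbb H}$ have a common regular value $\eta$ that exceeds the maximum of $h$ on the segment $[\xi^*,\xi^*+e_1]$. The set $\{h=\eta\}\cap\mathbb H$ is a compact manifold with boundary, so it has finitely many components. It separates $\xi^*$, within $\mathbb H$, from the part of $\mathbb H$ outside a large ball about $\xi^*$. That part is connected, since $n\ge2$.

A half-space has the Phragm\'en--Brouwer property: if a finite union of disjoint closed sets separates two points, then one of the sets does. (This follows from the Mayer--Vietoris sequence, since a half-space is contractible.) Hence there is a component $S$ of the level set such that $\xi^*$ lies in a bounded component $O$ of $\mathbb H\setminus S$.

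Continue the solution with $d_1=1$, all other $d_l=0$, and a large constant $\Phi>1+\sup_O|\xi_2|$. In $O$ we have $\dot\xi_1\ge1$, so the solution stays in $\mathbb H$ and reaches $S$ in finite time. The ray from $\xi^*$ in the direction $e_1$ also meets $S$, at a point with $\xi_1>s+1$. Travel to that point along a Lipschitz path in $S$, by a hidden extension. \hfill$\blacksquare$

\textbf{Corollary 1:} Let the sensors report the sums of the $L_i$ over some disjoint nonempty groups of indices. A controller that succeeds for all plants in $\mathcal P_n$ and all initial states exists if and only if the groups are $\{1\},\dots,\{n\}$.

\textbf{Proof.} Theorem~1 gives sufficiency. For any other grouping, the reading is a function of reading i) or ii) of Theorem~2. \hfill$\blacksquare$

The function $\varphi$ in Theorem~2 is chosen after the controller. The next result shows that, for a proper sensor, this is unavoidable: no countable family of growth rates defeats every controller.

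\textbf{Theorem 3:} Let the reading be one continuous scalar sensor satisfying (\ref{sens}).
\begin{enumerate}[i)]
\item Given $n$, $\Gamma$ and $\Sigma$, there is a sampled-data controller that succeeds for every plant in $\mathcal P_n$ with envelope $\Gamma$, every such sensor and every initial state. It uses only the inputs $\pm U$, with $U$ and the sampling period fixed by $\mu(0)$. It ensures $|\xi_i|\le B_i$ for all time, with $B_i$ as in (\ref{const}). Hence it respects any pure state constraint $|\xi_i|<\Psi_i(\bar\xi_i,t)$ with $\Psi_i>B_i$. After a finite time, $|\xi_1|\le C_\Sigma$, where $C_\Sigma$ depends only on $\Sigma$.
\item Let $\Gamma_1,\Gamma_2,\dots$ be any sequence of nondecreasing functions. One controller succeeds, from every initial state, for every order $n$, every plant in $\mathcal P_n$ that has some $\Gamma_k$ as an envelope, and every such sensor for which some $\Gamma_k$ can serve as $\Sigma$.
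\end{enumerate}

\textbf{Proof i).} Initially $|\xi_l|\le K_l$ for all $l$. Perform the excursion $E_1(1,T_1)$. Parts i) and ii) of the proof of Lemma~3 apply, with (\ref{boot}) void. The excursion ends with a score of at most $p_1=G(1)$, so that $|\xi_1|\le K':=G(G(1))\le K_1$.

Then run the relay forever, with the threshold $G(K')$ in place of $P_1$. The argument for (\ref{relay}) gives $|\xi_1|\le G(G(K'))+1\le B_1-1$ at the end of every move. Thus Lemma~3 applies to every $1$-move. Its property (P1) gives all the stated bounds, with $C_\Sigma=G(G(K'))+2$.

\textbf{Proof ii).} By enlarging the functions, assume that $\max\{1,R\}\le\Gamma_k(R)\le\Gamma_{k+1}(R)$. Choose trial orders $n_1,n_2,\dots$ in which every positive integer occurs infinitely often. Stage $k$ begins at a time $t_k$, with $t_1=0$. It starts the controller of i) afresh, for the order $n_k$ and $\Gamma=\Sigma=\Gamma_k$. The reading is monitored continuously, and the stage ends when
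\[
\mu(t)=\mu(t_k)+\Gamma_k(B_{n_k})+1.
\]
Whether or not the trial data are correct, the input during a stage is $\pm U$ on a fixed sampling grid, and $\mu$ is bounded. By (\ref{sens}) for the true sensor, $\xi$ is bounded too, so the solution continues. If $n_k=n$ and $k$ is large enough, i) gives $\mu\le\Gamma_k(B_n)$, and the stage never ends. Hence there are only finitely many stages, and $\xi$ and $u$ are bounded. \hfill$\blacksquare$

\textit{Remark 2:} Suppose that $\mu$ is the Euclidean norm of $\xi$. Apply Theorem~3 i) to the state $\xi/\epsilon$ and the reading $\mu/\epsilon$. This changes $\Gamma$ but not $\Sigma$, so eventually $|\xi_1|\le\epsilon C_\Sigma$. For a known order and envelope, the norm alone therefore gives global regulation of the output to any accuracy. \hfill$\square$

\section{Example and discussion}
Consider the third-order system
\begin{equation}\label{ex}
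\begin{split}
\dot x_1&=x_1^2+x_2^3-3x_2+d_1(t),\\
\dot x_2&=e^{x_2}-x_3+d_2(t),\\
\dot x_3&=x_2x_3^2+u+2\sin u+d_3(t),
\end{split}
\end{equation}
where the $d_i$ are measurable and bounded by an unknown constant. The gains $3x_2^2-3$ and $1+2\cos u$ change sign, but Assumptions 1 and 2 hold with $(s_1,s_2,s_3)=(1,-1,1)$.

Let $y_d$ and $\psi$ satisfy Assumption~3, and let $|z|<\psi$ initially. Theorem~1 enforces this constraint from the readings $L_1$, $|x_2|$ and $|x_3|$. In the coordinates (\ref{blf}), we have $1\le d\xi_1/dw\le e^{\xi_1^2}$. So $\Gamma_k(R)=ke^{kR^2}$ is an envelope for large $k$. Theorem~3 ii) therefore enforces the same constraint from the single number $L_1+L_2+L_3$.

This sum is not a control Lyapunov function. At $z=x_3=0$ its derivative is $x_2(e^{x_2}+d_2)$, which is positive for large $x_2$ whatever the input. Thus the example lies outside the setting of \cite{sk}.

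The results have the following limitations.
\begin{itemize}
\item The controller of Theorem~1 uses exact readings and their total variation. No robustness to measurement noise is claimed for it.
\item The controller of Theorem~3 tolerates noise, but the constants (\ref{const}) grow very quickly with $n$. Both designs establish what is possible, and no simulation is reported.
\item Theorem~2 concerns deterministic controllers. Its disturbances are bounded but need not have the bounded derivative assumed in \cite{mv}.
\item For $a\ge2$, Theorem~2 with $\xi=x$ also covers controllers that read the BLF of $|x_1|<1$, because that BLF is a function of $x_1$. So for $n\ge3$, the sum fails in the constrained problem even for plants that are smooth in $x$. For $n=2$, with $\xi_1$ as in (\ref{blf}), the counterexample may be singular at the constraint boundary. We make no claim in that case about plants that are regular there.
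\end{itemize}

\section{Conclusion}
For coercive pure feedback systems, the signs of the states need not be measured. The $n$ exact magnitudes allow one controller to keep every plant bounded and to enforce an output constraint. Over the whole class, no magnitude can be dropped and no two can be merged into the sum of their squares. A single proper reading becomes sufficient once the possible growth rates are countably listed. Open questions include whether Theorem~2 survives for randomized controllers or for disturbances with bounded derivative.

\end{document}
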